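\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Uniform-in-time concentration in two-layer neural networks:\\ a necessary and sufficient condition}
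\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guillin, Nectoux and Stos proved that a two-layer network trained by online stochastic gradient descent (SGD) concentrates around its mean-field limit uniformly in time, provided that the ridge penalty makes every step a contraction. We show that the relevant condition is \emph{uniqueness of the stationary measure} of the mean-field equation. For any positive ridge coefficient, uniqueness implies exponential concentration, uniformly in time and over initial laws on a ball. For a class of analytic activations including $\tanh$, and data with a density, the converse holds: without uniqueness, even the uniform law of large numbers fails. When the unique equilibrium is nondegenerate, we obtain sub-Gaussian bounds at the optimal rate $N^{-1/2}$ with no transportation inequality on the data, and the dimension-dependent term in the Wasserstein bound decays exponentially in time. We also find the exact ridge threshold in terms of the bounds on the activation and the labels.
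\end{abstract}

\section{Introduction}

Mean-field theory describes the training of a wide neural network by a deterministic equation for the distribution of its neurons~\cite{MMN,SS}. The description is accurate on every bounded time interval. Training runs are long, however, and one would like to know for which models the accuracy persists at all times.

We study this question for regression with the square loss. The data $(x_k,y_k)\in\R^d\times\R$ are i.i.d.\ with law $\pi$, and the network of width $N$ is
\[
 \hat y_\theta(x)=\frac1N\sum_{i=1}^N\sigma_*(\theta^i,x),\qquad \theta\in(\R^D)^N.
\]
The neurons start i.i.d.\ with law $\mu_0$, independently of the data. Given a learning rate $\alpha>0$ and a ridge coefficient $\lambda>0$, they follow
\begin{equation}\label{eq:SGD}
 \theta^i_{k+1}=(1-\gamma\lambda)\theta^i_k+\gamma\big(y_{k+1}-\hat y_{\theta_k}(x_{k+1})\big)\nabla\sigma_*(\theta^i_k,x_{k+1}),\qquad\gamma=\alpha/N .
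\end{equation}
Let $\mu^N_t$ be the empirical measure of $\theta_{\lfloor Nt\rfloor}$ and $\bar\mu_t$ its mean-field limit. We use the three discrepancies of~\cite{GNS}, and write $\Delta^{N,\circ}_t$ for any one of them:
\begin{itemize}
\item $\Delta^{N,\varphi}_t=|\int\varphi\,d(\mu^N_t-\bar\mu_t)|$, where $\varphi$ is a given $1$-Lipschitz function;
\item $\Delta^N_t=\W_1(\mu^N_t,\bar\mu_t)$, the Wasserstein distance;
\item $\Delta^{N,\mathsf s}_t=\SW_1(\mu^N_t,\bar\mu_t)$, the average over unit directions of the $\W_1$ distance between one-dimensional projections.
\end{itemize}

Suppose that $|y|\le A$, $|\sigma_*|\le B$, $|\nabla\sigma_*|\le M$, and that $\nabla\sigma_*$ is $L$-Lipschitz. Guillin, Nectoux and Stos~\cite[Theorem~1]{GNS} show that, at every time $t$ and with probability $1-\delta$, $\Delta^{N,\circ}_t$ is at most a constant times the i.i.d.\ sampling rate plus $\sqrt{\log(2/\delta)/N}$. They assume regularity in $x$, transportation inequalities for $\mu_0$ and $\pi$, and a one-step contraction condition which requires
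\[
 \lambda>\lambda_\star=(A+B)L+M^2 .
\]

We replace contraction by a condition on the stationary measures of the mean-field equation, and we show that this condition is the right one.
\begin{itemize}
\item If the stationary measure is unique and nondegenerate, the concentration inequality holds whatever the value of $\lambda>0$, and its dimension-dependent term gains a factor $e^{-ct}$ (Theorem~\ref{thm:rate}). This covers all $\lambda>(A+B)L$, and all $\lambda>0$ for $\tanh$ networks with orthonormal inputs.
\item Uniqueness alone gives exponential concentration, uniformly in $t$ and in $\mu_0$. For analytic, identifiable models it is also \emph{necessary} (Theorem~\ref{thm:iff}). In such models, if some network has a smaller regularized risk than every single neuron, then concentration already fails for one fixed initial law (Theorem~\ref{thm:fixed}).
\item Uniform-in-time convergence holds for all models with given bounds $A,B,M,L$ if and only if $\lambda\ge(A+B)L$ (Propositions~\ref{prop:criteria} and~\ref{prop:threshold}).
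\end{itemize}

The two directions use different arguments. For sufficiency, energy dissipation brings every mean-field trajectory close to the equilibrium. There the interaction is dissipative, because the loss is convex in the output. The flow therefore forgets perturbations, although it may amplify them at first. For necessity, we start SGD from measures with $k$ atoms. Uniform-in-time convergence forces the final positions of the atoms under the mean-field flow to be a locally constant function of their initial positions. The relevant configuration space is connected and invariant under permutations, so all atoms must end at the same point.

\paragraph{Related works.}
The closest work is~\cite{GNS}. We follow it in splitting the error into a coupling term and a sampling term. Chen, Rotskoff, Bruna and Vanden-Eijnden~\cite{CRBV} bound the fluctuations of gradient flow near a nondegenerate regularized limit, with the width sent to infinity before the time. They use the positivity of the interaction Hessian, as do Glasgow, Wu and Bruna~\cite{GWB}, and we borrow this idea in Lemma~\ref{lem:stability}. Glasgow and Bruna~\cite{GB} obtain time-uniform bounds on the output of gradient descent when the mean-field excess loss tends to zero fast enough, and Wang and Yang~\cite{WY} treat slower decay. These results do not concern the persistent gradient noise of~\eqref{eq:SGD}. When each particle receives an independent Brownian noise, uniform propagation of chaos is proved in~\cite{CRW,DT}, and metastable regimes are studied in~\cite{Mon,Ban}. In~\eqref{eq:SGD} all neurons share the same noise, and neurons that coincide never separate.

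Deducing time-uniform estimates from the stability of the limiting flow is a classical strategy, see~\cite{DMG,BLB}. Our converse uses two standard ideas on Markov chains: a rank condition yields regularity of the transition kernel~\cite[Chapter~7]{MT}, and such regularity separates the supports of ergodic measures (see, e.g.,~\cite{HM}). We know of no earlier necessary and sufficient condition for uniform-in-time convergence of~\eqref{eq:SGD}.

\medskip
Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:models} treats explicit models.

\paragraph{Notation.}
Gradients are taken in the parameter variable. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\pi)$, and $\cP_2$ for the probability measures on $\R^D$ with finite second moment. For an $\R^D$-valued function $Y$ on a probability space, $\cL(Y)$ is its law and $\|Y\|_2=(\int|Y|^2)^{1/2}$. A vector in $(\R^D)^n$ is viewed as a function on $\{1,\dots,n\}$ with the uniform probability, so that its law is its empirical measure. The constants $c,C>0$ vary between occurrences and never depend on $N$, $t$ or the confidence level.

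\section{Main results}\label{sec:main}

\subsection{Assumptions}

We always take $N\ge\alpha\lambda$ and assume (A1) below. Assumption (A2) is used for the rates.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item The function $\sigma_*$ is measurable. For $\pi$-almost every $(x,y)$ we have $|y|\le A$, and $\sigma_*(\cdot,x)$ is $\mathcal C^1$ and bounded by $B$, with a gradient that is bounded by $M$ and $L$-Lipschitz.
\item $\int e^{c_0|w|^2}\mu_0(dw)<\infty$ for some $c_0>0$.
\end{enumerate}
For $\mu\in\cP_2$, define the residual, the potential and the regularized risk by
\begin{gather*}
 r_\mu(x,y)=y-\int\sigma_*(w,x)\,\mu(dw),\qquad
 V_\mu(w)=\frac{\alpha\lambda}2|w|^2-\alpha\langle r_\mu,\sigma_*(w,\cdot)\rangle,\\
 F(\mu)=\frac\alpha2\|r_\mu\|^2+\frac{\alpha\lambda}2\int|w|^2\mu(dw).
\end{gather*}
On any probability space, the equation $\dot Y_t=-\nabla V_{\cL(Y_t)}(Y_t)$ has a globally Lipschitz right-hand side in $L^2$. We denote its flow by $\Phi_t$, and put $S_t\mu=\cL(\Phi_tY_0)$ when $\cL(Y_0)=\mu$. The mean-field limit is $\bar\mu_t=S_t\mu_0$; it solves $\partial_t\bar\mu_t=\nabla\cdot(\bar\mu_t\nabla V_{\bar\mu_t})$. A \emph{characteristic} of $(S_t\mu)$ is a solution of $\dot w_t=-\nabla V_{S_t\mu}(w_t)$.

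A measure $\mu\in\cP_2$ is \emph{stationary} if $\nabla V_\mu=0$ on $\supp\mu$. The function $w\mapsto F(\delta_w)$ has gradient $\nabla V_{\delta_w}(w)$ and attains its minimum, so a stationary Dirac mass always exists. In particular, a unique stationary measure is a Dirac mass. The nondegenerate form of uniqueness is the following.
\begin{enumerate}[label=\textbf{(U)}]
\item There is exactly one stationary measure $\delta_p$. The point $p$ is the only critical point of $V_{\delta_p}$, and $V_{\delta_p}$ is strongly convex near $p$.
\end{enumerate}

\begin{proposition}\label{prop:criteria}
\begin{enumerate}[label=\normalfont(\roman*)]
\item If $\lambda\ge(A+B)L$, the stationary measure is unique. If $\lambda>(A+B)L$, then \textup{(U)} holds.
\item Suppose that $\sigma_*$ is $\mathcal C^2$ in $w$. Suppose also that the stationary measure is unique for every activation $\sigma_*(w,x)+\phi(w)h(x)$ with $h$ measurable, $|h|\le1$, and $\phi\in\mathcal C^2_c(\R^D)$ of sufficiently small $\mathcal C^2$ norm. Then \textup{(U)} holds.
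\end{enumerate}
\end{proposition}

Thus a model with a unique stationary measure satisfies (U), unless arbitrarily small perturbations destroy uniqueness.

\subsection{Concentration at the optimal rate}

Let $\bar\theta^i_t$ be the characteristic of $(\bar\mu_t)$ starting at $\theta^i_0$. These variables are i.i.d.\ with law $\bar\mu_t$, and we call their empirical measure $\bar\mu^N_t$. We first control the coupling error.

\begin{proposition}\label{prop:coupling}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(U)}. For every integer $j\ge0$ and every $u\ge1$, with probability at least $1-9e^{-u}$,
\[
 \sup_{j\le t\le j+1}\ \frac1N\sum_{i=1}^N\big|\theta^i_{\lfloor Nt\rfloor}-\bar\theta^i_t\big|\le C\sqrt{\frac uN}.
\]
\end{proposition}

Set $\kappa_N=N^{-1/2}$ if $D=1$, $\kappa_N=N^{-1/2}\log(1+N)$ if $D=2$, and $\kappa_N=N^{-1/D}$ if $D\ge3$.

\begin{theorem}\label{thm:rate}
Let $\lambda>0$ and assume \textup{(A1)}, \textup{(A2)} and \textup{(U)}. For all $t\ge0$ and $\delta\in(0,1)$, each of the bounds
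\[
 \Delta^{N,\varphi}_t\le C\sqrt{\frac{\log(2/\delta)}N},\qquad
 \Delta^{N,\mathsf s}_t\le C\sqrt{\frac{\log(2/\delta)}N},\qquad
 \Delta^N_t\le Ce^{-ct}\kappa_N+C\sqrt{\frac{\log(2/\delta)}N}
\]
holds with probability at least $1-\delta$. Moreover, with probability at least $1-\delta$,
\begin{equation}\label{eq:path}
 \Delta^N_t\le Ce^{-ct}\kappa_N+C\sqrt{\frac{\log((2+t)/\delta)}N}\qquad\text{simultaneously for all }t\ge0.
\end{equation}
\end{theorem}

\begin{remark}
The hypotheses of~\cite[Theorem~1]{GNS} imply (A1), (A2), $N\ge\alpha\lambda$ and, by Proposition~\ref{prop:criteria}, (U). After a time of order $\log N$, our $\W_1$ rate is $N^{-1/2}$ in every dimension. The rate for $\Delta_t^{N,\varphi}$ cannot be improved, by the central limit theorem at $t=0$. For $D=2$, the statement in~\cite{GNS} omits the logarithm in $\kappa_N$, but some logarithmic factor is needed at $t=0$~\cite{AKT}. Our constants depend on the model through a compactness argument, and we do not make them explicit.
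\end{remark}

\paragraph{Application to the network output.}
Let $x$ be an input at which the bounds of (A1) hold. The choice $\varphi=\sigma_*(\cdot,x)/M$ shows that, at any time, $\hat y_{\theta_{\lfloor Nt\rfloor}}(x)$ is within $C\sqrt{\log(2/\delta)/N}$ of the mean-field prediction with probability at least $1-\delta$.

\subsection{Necessity of uniqueness}

Call $P=(p_1,\dots,p_k)\in(\R^D)^k$ \emph{free} if the $kD$ functions $x\mapsto\partial_{w_l}\sigma_*(p_i,x)$ are linearly independent. The converse uses a regularity assumption and an identifiability assumption.
\begin{enumerate}[label=\textbf{(B\arabic*)}]
\item The activation is real analytic on $\R^D\times\R^d$. The law $\pi$ has a density, and its support is compact with nonempty interior.
\item There is a finite union $\Sigma$ of linear subspaces of $\R^D\times\R^D$, each of codimension at least $2$, with two properties. First, for every $k\ge1$, $P$ is free whenever $(p_i,p_j)\notin\Sigma$ for all $i\ne j$. Second, no pair of distinct critical points of a potential $V_\mu$ belongs to $\Sigma$.
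\end{enumerate}
Proposition~\ref{prop:free} verifies (B2) for $\tanh$, logistic and Gaussian units.

Put $R_0=(A+B)M/\lambda$. Since $|\nabla V_\mu(w)|\ge\alpha\lambda(|w|-R_0)$, all critical points of all potentials lie in $\overline B(0,R_0)$. Fix an open ball $\BB$ centered at $0$ with radius larger than $R_0$.

\begin{theorem}\label{thm:iff}
Let $\lambda>0$, assume \textup{(A1)}, and consider the following statements.
\begin{enumerate}[label=\normalfont(\roman*)]
\item There is exactly one stationary measure.
\item For every $\eps>0$ there is $c>0$ such that, for all large $N$,
\[
 \sup_{\mu_0\in\cP(\BB)}\ \sup_{t\ge0}\ \P(\Delta^N_t>\eps)\le e^{-cN}.
\]
\item $\sup_{\mu_0\in\cP(\BB)}\sup_{t\ge0}\E[\Delta^N_t]\to0$ as $N\to\infty$.
\end{enumerate}
Then \textup{(i)}$\Rightarrow$\textup{(ii)}$\Rightarrow$\textup{(iii)}. Under \textup{(B1)--(B2)}, the three statements are equivalent.
\end{theorem}

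The next result gives an obstruction even when the constants may depend on $\mu_0$.

\begin{theorem}\label{thm:fixed}
Assume \textup{(A1)} and \textup{(B1)--(B2)}. Suppose that no Dirac mass minimizes $F$, or that there are two distinct finitely supported stationary measures. Then there are a finitely supported $\mu_0$ and $\eps>0$ such that
\[
 \limsup_{N\to\infty}\frac1N\log\sup_{t\ge0}\P(\Delta^N_t>\eps)=0.
\]
In particular, for this $\mu_0$ the fixed-time $\W_1$ bound of Theorem~\ref{thm:rate}, and that of~\cite{GNS}, fail for every choice of the constants.
\end{theorem}

\begin{remark}
The first alternative holds for all small $\lambda$ as soon as $\|r_\mu\|<\inf_w\|r_{\delta_w}\|$ for some $\mu\in\cP_2$, that is, as soon as width improves the fit.
\end{remark}

\section{Proofs}\label{sec:proofs}

We use four standard inequalities. In the last three, $Z_1,\dots,Z_N$ are i.i.d.\ with law $\nu$ on $\R^D$ and empirical measure $\nu^N$.
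\begin{enumerate}[label=(I\arabic*)]
\item If $\xi_1,\dots,\xi_n$ are martingale differences of norm at most $a$ in a separable Hilbert space, then with probability at least $1-2e^{-u}$ all their partial sums have norm at most $a\sqrt{2nu}$ \cite[Theorem~3.5]{Pin}.
\item For any $p\in\R^D$, $\E[\W_1(\nu^N,\nu)]\le C_D\,\E[|Z_1-p|^4]^{1/4}\kappa_N$ \cite[Theorem~1]{FG}.
\item If $\E[e^{c|Z_1|^2}]\le C$ and $f(Z_1,\dots,Z_N)$ is $N^{-1}$-Lipschitz in each variable, then $\P(f>\E f+C'\sqrt{u/N})\le e^{-u}$, where $C'$ depends only on $c$ and $C$. This is the $T_1$ criterion of~\cite[Theorem~2.3]{DGW}, followed by tensorization and~\cite{BG}.
\item With probability at least $1-2e^{-2N\eps^2}$, we have $\nu^N(|w|>s)\le\nu(|w|>s)+\eps$ for all $s$ \cite{Mas}.
\end{enumerate}

\subsection{SGD dynamics}

By variation of constants, characteristics and SGD neurons satisfy
\begin{equation}\label{eq:apriori}
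 |w_t-e^{-\alpha\lambda t}w_0|\le R_0(1-e^{-\alpha\lambda t}),\qquad
 |\theta^i_k-(1-\gamma\lambda)^k\theta^i_0|\le R_0\big(1-(1-\gamma\lambda)^k\big).
\end{equation}
So their norm never exceeds the maximum of $R_0$ and their initial norm, and $\BB$ is invariant. For $0\le s\le1$ we have $0\le e^{-ks}-(1-s)^k\le ke^{-(k-1)s}s^2/2\le s/2$. Hence
\begin{equation}\label{eq:cap}
 |\theta^i_{\lfloor Nt\rfloor}-\bar\theta^i_t|\le2R_0+C|\theta^i_0|/N\qquad(t\ge0).
\end{equation}
Also, $\nabla V_\mu$ is Lipschitz with constant $L_0=\alpha(\lambda+(A+B)L)$, and
\begin{equation}\label{eq:lip}
 |\nabla V_\mu-\nabla V_\nu|\le\alpha M\|r_\mu-r_\nu\|,\quad
 \mathrm{Lip}(\nabla V_\mu-\nabla V_\nu)\le\alpha L\|r_\mu-r_\nu\|,\quad
 \|r_\mu-r_\nu\|\le M\W_1(\mu,\nu).
\end{equation}
In particular $\W_1(S_t\mu,S_t\nu)\le e^{Ct}\W_1(\mu,\nu)$.

The first lemma compares SGD with the flow on a bounded interval. To handle unbounded initializations, it allows weights and the removal of some neurons.

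\begin{lemma}\label{lem:local}
Start~\eqref{eq:SGD} from a deterministic $\theta_0$. Let $I\subset\{1,\dots,N\}$ be nonempty, let $\eta=1-|I|/N$, and write $\theta^I=(\theta^i)_{i\in I}$. Let $\omega_i\ge1$ satisfy $|I|^{-1}\sum_{i\in I}\omega_i^2(1+|\theta^i_0|)^2\le\Lambda$. For $T>0$ and $u\ge1$, with probability at least $1-2e^{-u}$,
\[
 \sup_{t\le T}\big\|\omega\,(\theta^I_{\lfloor Nt\rfloor}-\Phi_t\theta^I_0)\big\|_2\le C_{T,\Lambda}\big(\sqrt{u/N}+\eta\big).
\]
\end{lemma}

\begin{proof}
Let $b(Y)=-\nabla V_{\cL(Y)}(Y)$ on $(\R^D)^I$. By~\eqref{eq:lip}, $|b^i(Y)-b^i(Y')|\le C|Y^i-Y'^i|+C\|Y-Y'\|_2$. So $b$ is $C_\Lambda$-Lipschitz for the Hilbert norm $\|\omega\,\cdot\|_2$. The outputs of the full network and of the network indexed by $I$ differ by at most $2B\eta$. Therefore
\[
 \theta^I_{k+1}=\theta^I_k+N^{-1}\big(b(\theta^I_k)+\zeta_k+\xi_{k+1}\big),
\]
where $|\zeta^i_k|\le2\alpha BM\eta$, and the $\xi_k$ are martingale differences with $|\xi^i_k|\le2\alpha(A+B)M$. By~\eqref{eq:apriori}, $\|\omega\,b(\theta^I_k)\|_2\le C_\Lambda$. By (I1), with the stated probability,
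\[
 \sup_{t\le T}\Big\|\omega\Big(\theta^I_{\lfloor Nt\rfloor}-\theta^I_0-\int_0^tb(\theta^I_{\lfloor Ns\rfloor})\,ds\Big)\Big\|_2\le C_{T,\Lambda}\big(N^{-1}+\eta+\sqrt{u/N}\big).
\]
Gr\"onwall's lemma concludes.
\end{proof}

\subsection{Stability of the mean-field flow}

Direct computation gives the two identities
\begin{gather}
 \frac d{dt}F(S_t\mu)=-\mathcal D(S_t\mu),\qquad\text{where }\mathcal D(\mu)=\int|\nabla V_\mu|^2d\mu,\label{eq:energy}\\
 F(\nu)-F(\mu)=\int V_\mu\,d(\nu-\mu)+\frac\alpha2\|r_\nu-r_\mu\|^2.\label{eq:expansion}
\end{gather}

\begin{lemma}\label{lem:attraction}
Suppose that $\delta_p$ is the only stationary measure. Then it is the only minimizer of $F$, and $p$ minimizes $V_{\delta_p}$. For every $\Lambda$, we have $\W_1(S_t\mu,\delta_p)\to0$ as $t\to\infty$, uniformly over all $\mu$ with second moment at most $\Lambda$.
\end{lemma}

\begin{proof}
The sublevel sets of $F$ are compact for $\W_1$, so $F$ has a minimizer. By~\eqref{eq:energy} every minimizer is stationary, hence equal to $\delta_p$. It follows that every minimizing sequence converges to $\delta_p$ in $\W_1$. Applying~\eqref{eq:expansion} to $\mu=\delta_p$ and $\nu=(1-s)\delta_p+s\delta_w$, and letting $s\downarrow0$, gives $V_{\delta_p}(w)\ge V_{\delta_p}(p)$.

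Suppose that $\mathcal D(\nu_n)\to0$. Then $\int(|w|-R_0)_+^2d\nu_n\to0$, so $(\nu_n)$ is relatively compact for $\W_2$. Both $\mathcal D$ and $F$ are $\W_2$-continuous. Hence $\nu_n\to\delta_p$ in $\W_2$ and $F(\nu_n)\to\min F$.

Now let $\mu_n$ have second moments at most $\Lambda$, and let $t_n\to\infty$. By~\eqref{eq:energy} there are $s_n\le t_n$ with $\mathcal D(S_{s_n}\mu_n)\le C_\Lambda/t_n$. Thus $F(S_{t_n}\mu_n)\le F(S_{s_n}\mu_n)\to\min F$, and $S_{t_n}\mu_n\to\delta_p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criteria}]
(i) The potential $V_\mu$ is convex, with modulus at least $\alpha(\lambda-L\E_\pi|r_\mu|)\ge0$. If $\mu$ is stationary, the integral in~\eqref{eq:expansion} is therefore nonnegative. Adding~\eqref{eq:expansion} to the same identity with $\mu$ and $\nu$ exchanged shows that all stationary measures have the same residual $r$, and hence the same potential. If $\lambda>L\E_\pi|r|$, this potential is strongly convex and (U) follows. Otherwise $\lambda=(A+B)L$ and $|r|=A+B$ almost surely. For a stationary $\mu$, this forces $|\sigma_*(w,x)|=B$, and so $\nabla\sigma_*(w,x)=0$, almost everywhere for $\mu\otimes\pi$. Stationarity then gives $\mu=\delta_0$.

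(ii) Let $\delta_p$ be the stationary measure, $r$ its residual and $V$ its potential. If $\E_\pi[r\mid x]=0$, then $V(w)=\alpha\lambda|w|^2/2$ and we are done. Otherwise take $h=\operatorname{sign}\E_\pi[r\mid x]$, so that $a=\alpha\langle r,h\rangle>0$. If $\phi$ and $\nabla\phi$ vanish at $p$, then $\delta_p$ is stationary for the perturbed model, with potential $V-a\phi$. For small $\phi$, Lemma~\ref{lem:attraction} shows that $p$ minimizes this potential. Taking $\phi=\eps|w-p|^2$ near $p$ yields $\nabla^2V(p)\succ0$.

Suppose that $p'\ne p$ is a critical point of $V$. Take a small $\phi$ that vanishes near $p$ and equals $\eps|w-p'|^2$ near $p'$, with $\nabla^2V(p')-2a\eps\,\mathrm{Id}$ invertible. In the perturbed model, consider the equations $\nabla V_\mu(w_1)=\nabla V_\mu(w_2)=0$ for $\mu=(1-s)\delta_{w_1}+s\delta_{w_2}$. They hold at $s=0$, $(w_1,w_2)=(p,p')$. Their Jacobian in $(w_1,w_2)$ at that point is block triangular, with invertible diagonal blocks
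\[
 \nabla^2V(p)+\alpha\E_\pi[\nabla\sigma_*(p,x)\nabla\sigma_*(p,x)^\top]\qquad\text{and}\qquad\nabla^2V(p')-2a\eps\,\mathrm{Id}.
\]
The implicit function theorem gives a stationary measure with two atoms, a contradiction.
\end{proof}

The next estimate replaces one-step contraction. Its constants do not depend on the underlying probability space, so it applies to every width.

\begin{lemma}\label{lem:stability}
Assume \textup{(U)}. There are $\beta,q>0$ with the following property. On a probability space, let $\varrho\ge1$ satisfy $\int\varrho^{2q+2}\le\Lambda$, and let $|Y_0|,|Y'_0|\le\varrho$. Let $\nu$ have second moment at most $\Lambda$. Put $Y_t=\Phi_tY_0$, let $Y'_t$ follow the characteristics of $(S_t\nu)$, and set $z_t=r_{S_t\nu}-r_{\cL(Y'_t)}$. Then, for all $t\ge0$,
\[
 \|Y_t-Y'_t\|_2\le C_\Lambda e^{-\beta t/2}\|\varrho^q(Y_0-Y'_0)\|_2+C_\Lambda\Big(\int_0^te^{-\beta(t-s)}\|z_s\|^2ds\Big)^{1/2}.
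\]
If $\nu=\cL(Y'_0)$, then $Y'_t=\Phi_tY'_0$ and $z=0$.
\end{lemma}

\begin{proof}
Write $V=V_{\delta_p}$, $v_s=Y_s-Y'_s$ and $g_s=r_{S_s\nu}-r_{\cL(Y_s)}$. Then
\begin{equation}\label{eq:v}
 \dot v_s=-\big(\nabla V_{S_s\nu}(Y_s)-\nabla V_{S_s\nu}(Y'_s)\big)-\alpha\E_\pi[g_s\nabla\sigma_*(Y_s,x)].
\end{equation}
Constants may depend on $\Lambda$.

\emph{Step 1: entry into the convex region.} Choose $\beta,\rho>0$ such that $V$ is $3\beta$-strongly convex on $U=\overline B(p,\rho)$ and $\alpha L^2\rho^2\le2\beta$. The function $V$ is coercive and $p$ is its only critical point. So there is $h>0$ with $\{V\le V(p)+h\}\subset U$, and
\[
 a=\inf\{|\nabla V(w)|:V(w)\ge V(p)+h\}>0 .
\]
By Lemma~\ref{lem:attraction} and~\eqref{eq:lip}, after a time depending only on $\Lambda$, the potentials $V_{S_s\nu}$ and $V_{\cL(Y_s)}$ are $2\beta$-strongly convex on $U$, and their gradients are uniformly within $a/2$ of $\nabla V$. From then on, $V$ decreases at rate at least $a^2/2$ along characteristics as long as $V\ge V(p)+h$. By~\eqref{eq:apriori}, $|Y_s|,|Y'_s|\le R_0+1$ for $s\ge(\alpha\lambda)^{-1}\log\varrho$. Hence, for a constant $T_0$,
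\[
 Y_s,Y'_s\in U\quad\text{for all }s\ge\tau:=T_0+(\alpha\lambda)^{-1}\log\varrho .
\]
By~\eqref{eq:v}, $\frac d{ds}|v_s|\le(L_0\one_{s<\tau}-\beta\one_{s\ge\tau})|v_s|+\alpha M\|g_s\|$ almost everywhere. With $q=(L_0+\beta)/(\alpha\lambda)$, this gives the pointwise bound
\begin{equation}\label{eq:individual}
 |v_s|\le C\varrho^q\Big(e^{-\beta s}|v_0|+\int_0^se^{-\beta(s-s')}\|g_{s'}\|\,ds'\Big).
\end{equation}

\emph{Step 2: the interaction is dissipative.} Let $R\ge1$, $J=\{\varrho\le R\}$, $E_s=\|v_s\one_J\|_2$ and $T_R=T_0+(\alpha\lambda)^{-1}\log R$. Decompose $g_s=\ell_s+k_s+\tilde z_s$, where
\[
 \ell_s=\int_Jv_s\cdot\nabla\sigma_*(Y_s,\cdot),\qquad
 \tilde z_s=z_s+\int_{J^c}\big(\sigma_*(Y_s,\cdot)-\sigma_*(Y'_s,\cdot)\big),
\]
and $k_s$ is the Taylor remainder on $J$. For $s\ge T_R$ we have $E_s\le2\rho$, so $\|k_s\|\le LE_s^2/2\le L\rho E_s$. By~\eqref{eq:v}, for such $s$,
\begin{equation}\label{eq:dissipation}
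 \frac d{ds}E_s^2\le-4\beta E_s^2-2\alpha\langle g_s,\ell_s\rangle
 \le-4\beta E_s^2+\frac\alpha2\|k_s+\tilde z_s\|^2
 \le-2\beta E_s^2+\alpha\|\tilde z_s\|^2 .
\end{equation}

\emph{Step 3: closing the estimate.} Fix $t$. For scalar or $L^2(\pi)$-valued $f$, write $[f]^2=\int_0^te^{\beta s}\|f_s\|^2ds$, and put $H=\|\varrho^qv_0\|_2+[z]$. Below, only $C_R$ depends on $R$. We have $\|\tilde z_s\|\le\|z_s\|+M\|v_s\one_{J^c}\|_2$ and $\int_{J^c}\varrho^{2q}\le\Lambda/R^2$. So~\eqref{eq:individual} and Young's convolution inequality give
\[
 [\tilde z]\le CH+CR^{-1}[g].
\]
Since $\|g_s\|\le M\|v_s\|_2+\|z_s\|$, Gr\"onwall's lemma gives $\|v_s\|_2\le C_RH$ for $s\le t\wedge T_R$. Multiplying~\eqref{eq:dissipation} by $e^{\beta s}$ and integrating from $T_R$, we get $[E]\le C_RH+C[\tilde z]$. Therefore
\[
 [g]\le M[E]+[\tilde z]\le C_RH+CR^{-1}[g].
\]
For a large fixed $R$ this yields $[g]\le CH$. Finally, \eqref{eq:individual} and the Cauchy--Schwarz inequality give $\|v_t\|_2\le Ce^{-\beta t/2}H$.
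\end{proof}

\subsection{Uniform concentration}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Put $\eps=\sqrt{u/N}$. By (A2) and the inequalities of Jensen and Markov, $N^{-1}\sum_i|\theta^i_0|\le C\sqrt u$ with probability at least $1-e^{-u}$. On this event, \eqref{eq:cap} proves the claim if $\eps>1/4$. It also shows that any set of at most $2\eps N$ neurons contributes at most $C\eps$ to the average. Assume from now on that $\eps\le1/4$.

Remove the $\lceil\eps N\rceil\le2\eps N$ neurons of largest initial norm, and call the remaining index set $I$. By (I4), outside an event of probability $2e^{-u}$ that depends only on $\theta_0$,
\[
 \frac1N\#\{i\in I:|\theta^i_0|>s\}\le\mu_0(|w|>s)\qquad\text{for all }s.
\]
With $\varrho_i=1+R_0+|\theta^i_0|$, it follows that
\[
 \frac1{|I|}\sum_{i\in I}\varrho_i^{2q+2}\le\Lambda:=2\int(1+R_0+|w|)^{2q+2}\mu_0(dw).
\]
By~\eqref{eq:apriori}, the $i$-th coordinate of every trajectory below has norm at most $\varrho_i-1$.

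For $0\le l\le j$, apply Lemma~\ref{lem:local} conditionally on the past at step $Nl$, with $\omega=\varrho^q$, $T=1$, and $u+j-l$ in place of $u$. Outside an event of probability $4e^{-u}$,
\[
 \sup_{s\le1}\big\|\varrho^q(\theta^I_{Nl+\lfloor Ns\rfloor}-\Phi_s\theta^I_{Nl})\big\|_2\le C\eps\sqrt{1+j-l}\qquad(0\le l\le j).
\]
For $t\in[j,j+1]$, write
\[
 \theta^I_{\lfloor Nt\rfloor}-\Phi_t\theta^I_0
 =\big(\theta^I_{\lfloor Nt\rfloor}-\Phi_{t-j}\theta^I_{Nj}\big)
 +\sum_{l<j}\big(\Phi_{t-l-1}\theta^I_{N(l+1)}-\Phi_{t-l-1}\Phi_1\theta^I_{Nl}\big).
\]
By Lemma~\ref{lem:stability} with $z=0$, this has norm at most $C\eps\sum_{n\ge0}e^{-\beta n/2}\sqrt{1+n}\le C\eps$.

It remains to compare $\Phi_t\theta^I_0$ with $\bar\theta^I_t$. We apply Lemma~\ref{lem:stability} with $Y_0=Y'_0=\theta^I_0$ and $\nu=\mu_0$. Here $\|z_s\|\le\|r_{\bar\mu_s}-r_{\bar\mu^N_s}\|+4B\eps$. In the Hilbert space
\[
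 L^2\big([0,j+1],\,e^{-\beta(j+1-s)}ds;\ L^2(\pi)\big),
\]
the function $s\mapsto r_{\bar\mu_s}-r_{\bar\mu^N_s}$ is an average of $N$ i.i.d.\ centered vectors of norm at most $2B/\sqrt\beta$. By (I1), its norm is at most $C\eps$ outside an event of probability $2e^{-u}$. Thus $\|\Phi_t\theta^I_0-\bar\theta^I_t\|_2\le C\eps$ on $[j,j+1]$. The four exceptional probabilities add up to $9e^{-u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Each discrepancy is at most the coupling error of Proposition~\ref{prop:coupling} plus the same discrepancy between $\bar\mu^N_t$ and $\bar\mu_t$. We bound this sampling error.

By~\eqref{eq:apriori} and (A2), $\sup_t\E[e^{c|\bar\theta^1_t|^2}]<\infty$. Apply Lemma~\ref{lem:stability} on $(\R^D,\mu_0)$ with $Y_0(w)=w$, $Y'\equiv p$, $\nu=\delta_p$ and $\varrho=1+R_0+|w|$. It gives $\E|\bar\theta^1_t-p|^2\le Ce^{-\beta t}$. The sixth moments are bounded, so $\E|\bar\theta^1_t-p|^4\le Ce^{-\beta t/2}$ by the Cauchy--Schwarz inequality. By (I2), the expected sampling error in $\W_1$ is at most $Ce^{-ct}\kappa_N$. It is at most $C/\sqrt N$ for $\SW_1$, by (I2) in dimension one, and for $\varphi$, by a variance bound. All three sampling errors are $N^{-1}$-Lipschitz in each $\bar\theta^i_t$, so (I3) applies. Taking $u=\log(10/\delta)$ proves the fixed-time bounds.

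For $t\in[j,j+1]$, the measures $\bar\mu^N_t$ and $\bar\mu_t$ are the images of $\bar\mu^N_j$ and $\bar\mu_j$ under the same $e^{L_0}$-Lipschitz map. So the bound on $\Delta^N_t$ holds simultaneously on $[j,j+1]$. Using it with $\delta/(j+2)^2$ and summing over $j$ gives~\eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}, \textup{(i)}$\Rightarrow$\textup{(ii)}$\Rightarrow$\textup{(iii)}]
By Lemma~\ref{lem:attraction}, there is an integer $T$ such that $\W_1(S_s\mu,\delta_p)\le\eps/3$ for all $s\ge T$ and $\mu\in\cP(\BB)$. Let $j=(\lfloor t\rfloor-T)_+$. Apply Lemma~\ref{lem:local} from step $Nj$, with all neurons, $\omega=1$, horizon $T+1$ and $u=cN$. For small $c$ it gives $\W_1(\mu^N_t,S_{t-j}\mu^N_j)\le\eps/3$ outside an event of probability $2e^{-cN}$.

If $t\ge T$, both $S_{t-j}\mu^N_j$ and $\bar\mu_t$ are within $\eps/3$ of $\delta_p$. If $t<T$, then $j=0$ and $\W_1(S_t\mu^N_0,\bar\mu_t)\le e^{CT}\W_1(\mu^N_0,\mu_0)$. By (I2) and (I3), this exceeds $\eps/3$ with exponentially small probability. All constants are uniform over $\cP(\BB)$, which proves (ii). Since $\Delta^N_t\le\operatorname{diam}\BB$, (iii) follows.
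\end{proof}

\subsection{Necessity of uniqueness}

We now assume (B1)--(B2) and $N>\alpha\lambda$. By continuity, the bounds of (A1) hold on all of $\supp\pi$.

\subsubsection{Dynamics of finitely many atoms}

For a probability vector $m=(m_1,\dots,m_k)$ and $P\in(\R^D)^k$, put
\[
 \mu_{m,P}=\sum_im_i\delta_{p_i},\qquad G(P,x)=\big(\nabla\sigma_*(p_i,x)\big)_{i\le k}\in\R^{kD}.
\]
Neurons that start at the same point stay together. So if $\mu^N_0=\mu_{m,P}$, then SGD reduces to the Markov chain
\begin{equation}\label{eq:chain}
 P\longmapsto(1-\gamma\lambda)P+\gamma\,r_{\mu_{m,P}}(x,y)\,G(P,x),\qquad(x,y)\sim\pi.
\end{equation}
We denote its kernel by $\K_m$. It is defined for every probability vector $m$, and it is a Feller kernel on the compact set $\overline\BB^k$. The corresponding flow is
\begin{equation}\label{eq:atoms}
 \dot P=b_m(P):=\big(-\nabla V_{\mu_{m,P}}(p_i)\big)_{i\le k},
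\end{equation}
and $S_t\mu_{m,P}=\mu_{m,P(t)}$. The proof of Lemma~\ref{lem:local} shows that the chain at step $\lfloor Nt\rfloor$ converges in probability to $P(t)$. This holds for every data law satisfying (A1), with the corresponding drift. Set
\[
 \cO_k=\{P\in\BB^k:(p_i,p_j)\notin\Sigma\text{ for all }i\ne j\}.
\]
This set is open, dense in $\BB^k$, and invariant under permutations and under $P\mapsto sP$ for $0<s\le1$. It is \emph{connected}, because it is a convex open set minus finitely many subspaces of codimension at least $2$. Its elements are free, so their entries are distinct.

\begin{lemma}\label{lem:feller}
Fix $N$ and $m$, and let $n=kD$. The map $P\mapsto\K_m^n(P,\cdot)$ is continuous in total variation at every $P\in\cO_k$.
\end{lemma}

\begin{proof}
The state after $n$ steps is an analytic function $\Psi(P,\mathbf x,\mathbf y)$ of the starting point, the $n$ inputs and the $n$ labels. We claim that $\det\partial_{\mathbf y}\Psi(P,\cdot,\cdot)$ is not identically zero.

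For fixed $\mathbf x$, use the successive residuals $r_1,\dots,r_n$ as coordinates in place of the labels. This change of variables is triangular with unit diagonal. When all residuals vanish, the state after $l$ steps is $s^lP$ with $s=1-\gamma\lambda\in(0,1)$, and
\[
 \partial_{r_l}\Psi=\gamma s^{n-l}G(s^{l-1}P,x_l).
\]
Each $s^{l-1}P$ is free, so the vectors $G(s^{l-1}P,x)$, $x\in\R^d$, span $\R^n$. We can thus choose $x_1,\dots,x_n$ one after the other so that these $n$ derivatives are independent. This proves the claim.

By analyticity, the determinant is nonzero almost everywhere. Hence, for almost every $\mathbf x$, the conditional density of $\mathbf y$ can be approximated in $L^1$ by finite sums of nonnegative continuous functions, each compactly supported in a ball on which $\partial_{\mathbf y}\Psi(P,\mathbf x,\cdot)$ is close to a fixed invertible matrix. On such a ball, the maps $\Psi(P',\mathbf x,\cdot)$ are diffeomorphisms onto their images for $P'$ near $P$, and they converge in $\mathcal C^1$ as $P'\to P$. The change of variables formula shows that the image densities converge in $L^1$. So the conditional laws given $\mathbf x$ converge in total variation. Dominated convergence in $\mathbf x$ concludes.
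\end{proof}

We will deduce collapse to a single point from the following two properties.
\begin{enumerate}[label=(H\arabic*)]
\item For every finitely supported $\mu_0\in\cP(\BB)$, $\sup_t\E[\Delta^N_t]\to0$ as $N\to\infty$.
\item For every $k$, every $m$ with positive entries and every $P\in\cO_k$,
\[
 \sup_{t\ge0}\W_1(S_t\mu_{m,P'},S_t\mu_{m,P})\to0\qquad\text{as }P'\to P.
\]
\end{enumerate}

\begin{lemma}\label{lem:isolated}
Assume \textup{(H1)}, and let $m$ have positive entries. Then every zero $Q\in\cO_k$ of $b_m$ is isolated.
\end{lemma}

\begin{proof}
\emph{Step 1: steering to $Q$.} We show that $Q$ has an open neighborhood $O_Q$ with the following property. For $N$ large, $m'$ close to $m$ and $P\in O_Q$, some finite sequence of data in $\supp\pi$ takes the chain with weights $m'$ from $P$ exactly to $Q$. The neighborhood and the required closeness of $m'$ do not depend on $N$.

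Take a closed ball $Z$ in the interior of $\supp\pi$. For $a\in\R^{kD}$, replace each data point $(x,y)$ by
\[
 \big(x,\ y+\one_Z(x,y)\,a\cdot G(Q,x)\big).
\]
For small $a$, the new point is still in $\supp\pi$. The drift becomes $b_m(P)+\Gamma(P)a$, where
\[
 \Gamma(P)=\alpha\E_\pi[\one_Z\,G(P,x)G(Q,x)^\top].
\]
For $a\ne0$, the analytic function $a\cdot G(Q,\cdot)$ is nonzero almost everywhere, so $\Gamma(Q)\succ0$. Let $\psi(a)$ be the position at time $h$ of the solution with this drift started at $Q$. Then $\psi(0)=Q$, and $\psi'(0)=h\Gamma(Q)+O(h^2)$ is invertible for a small fixed $h$. By stability of the Brouwer degree, there are small $a_0,\eta>0$ such that every continuous map uniformly within $\eta$ of $\psi$ on $\{|a|\le a_0\}$ takes the value $Q$.

One modified step is $(1+C/N)$-Lipschitz in the state and $C/N$-Lipschitz in $(m',a)$. So the state after $\lfloor Nh\rfloor$ steps is $C$-Lipschitz in $(P,m',a)$, uniformly in $N$ and in the data. For $(P,m')=(Q,m)$ and each fixed $a$, it converges in probability to $\psi(a)$. Using a finite net of values of $a$, we find for each large $N$ one realization of the data for which it is within $\eta/2$ of $\psi$ on the whole ball. For $(P,m')$ near $(Q,m)$ it is then within $\eta$ of $\psi$, and so equals $Q$ for some $a$.

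\emph{Step 2: at most one ergodic measure of $\K_{m'}$ charges $O_Q$.} The support of an invariant measure is preserved by every update~\eqref{eq:chain} with $(x,y)\in\supp\pi$. By Step~1, if it meets $O_Q$ then it contains $Q$. If $\Pi\ne\Pi'$ are ergodic, there is a set $E$ with $\Pi(E)=1$ and $\Pi'(E)=0$. The function $\K_{m'}^{kD}(\cdot,E)$ equals $1$ almost everywhere for $\Pi$, and $0$ almost everywhere for $\Pi'$. It is continuous at $Q$ by Lemma~\ref{lem:feller}. So $Q$ cannot lie in both supports.

\emph{Step 3: counting.} There are at most $k!$ configurations $P$ with $\mu_{m,P}=\mu_{m,Q}$. They are permutations of $Q$ and zeros of $b_m$. Let $O$ be the union of their neighborhoods from Step~1. For $N$ large and $m'$ close to $m$, at most $k!$ ergodic measures of $\K_{m'}$ charge $O$. By compactness, $O$ contains every $P\in\overline\BB^k$ for which $\mu_{m,P}$ is close enough to $\mu_{m,Q}$.

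Suppose that $Q$ is not isolated. Then we can find zeros $Q^0,\dots,Q^{k!}$ of $b_m$ near $Q$, and $\eps>0$, such that the sets $\{f_j<\eps\}\subset\overline\BB^k$ are disjoint and contained in $O$, where
\[
 f_j(P)=\W_1(\mu_{m,P},\mu_{m,Q^j}).
\]
SGD initialized from the stationary law $\mu_{m,Q^j}$ is the chain $\K_{\hat m}$ started at $Q^j$, where $N\hat m$ is multinomial with parameter $m$. Since $\E|\hat m-m|\to0$, (H1) gives
\[
 \sup_{n\ge0}\E\big[\K^n_{\hat m}f_j(Q^j)\big]\to0\qquad(N\to\infty).
\]
For fixed $N$, the vector $\hat m$ takes finitely many values. Taking limits of Ces\`aro averages in $n$ along a common subsequence, we obtain $\K_{\hat m}$-invariant laws $\Pi_{\hat m,j}$ with $\E\sum_j\int f_j\,d\Pi_{\hat m,j}\to0$. So for large $N$ there is a value $m'$, as close to $m$ as required, with $\int f_j\,d\Pi_{m',j}<\eps/2$ for all $j$. For each $j$, some ergodic component of $\Pi_{m',j}$ obeys the same bound, and thus gives mass more than $1/2$ to $\{f_j<\eps\}$. These $k!+1$ ergodic measures are distinct and all charge $O$, a contradiction.
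\end{proof}

\begin{lemma}\label{lem:collapse}
Assume \textup{(H1)} and \textup{(H2)}. There is a point $p$ such that $\delta_p$ minimizes $F$, and $S_t\mu_{m,P}\to\delta_p$ for every $k$, every $m$ with positive entries and every $P\in\cO_k$.
\end{lemma}

\begin{proof}
In the coordinates $\sqrt{m_i}\,p_i$, equation~\eqref{eq:atoms} is the gradient flow of $F_m(P)=F(\mu_{m,P})$, which is analytic by (B1). For such a flow, bounded trajectories converge~\cite{Loj} and local minimizers are Lyapunov stable~\cite{AK}. Let $\Theta_m(P)$ be the limit of the trajectory from $P$.

\emph{The map $\Theta_m$ is continuous on $\cO_k$.} Let $P\in\cO_k$. Surround the distinct entries of $\Theta_m(P)$ by disjoint open balls of a small radius $\eta$. Choose $T$ such that each $p_i(t)$ is within $\eta/2$ of its limit for $t\ge T$. The distance from $p'_i(t)$ to $\supp\mu_{m,P(t)}$ is at most $\W_1(\mu_{m,P'(t)},\mu_{m,P(t)})/m_i$. So by (H2), for $P'$ near $P$, each $p'_i(t)$ stays in the union of the balls for $t\ge T$. At time $T$ it is in the same ball as $p_i(T)$, by continuous dependence. It therefore never leaves that ball.

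\emph{The map $\Theta_m$ is constant on $\cO_k$.} Choose $Q\in\Theta_m(\cO_k)$ with the largest possible number $n$ of distinct entries. If $Q'\in\Theta_m(\cO_k)$ is close to $Q$, then entries that differ in $Q$ also differ in $Q'$. By maximality, entries that agree in $Q$ also agree in $Q'$. After merging equal entries, $Q$ and $Q'$ become nearby zeros of the same field $b_{\tilde m}$ on $(\R^D)^n$. The distinct entries of $Q$ are critical points of $V_{\mu_{m,Q}}$, so they form an element of $\cO_n$ by (B2). Lemma~\ref{lem:isolated} gives $Q'=Q$. Thus $Q$ is an isolated point of the connected set $\Theta_m(\cO_k)$, which must equal $\{Q\}$.

\emph{Identification of the constant.} For $k=1$ we have $\cO_1=\BB$, so there is exactly one stationary Dirac mass $\delta_p$. For equal weights $m_i=1/k$, the map $\Theta_m$ commutes with permutations. Its constant value is therefore fixed by all permutations, and must be $(p,\dots,p)$. By~\eqref{eq:energy} and the density of $\cO_k$, we get $F(\delta_p)\le F(\mu)$ for every empirical measure $\mu$ on $\BB$, and hence for every $\mu\in\cP(\BB)$. The minimizers of $F$ are stationary and so belong to $\cP(\BB)$. Thus $\delta_p$ minimizes $F$.

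For general $m$, the point $(p,\dots,p)$ then minimizes $F_m$ and is Lyapunov stable. Points of $\cO_k$ approaching it have limits approaching it. So the constant value of $\Theta_m$ is again $(p,\dots,p)$.
\end{proof}

\subsubsection{Proof of Theorems~\ref{thm:iff} and~\ref{thm:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:iff}, \textup{(iii)}$\Rightarrow$\textup{(i)}]
Call $\eps_N$ the supremum in (iii). Let $\mu$ have compact support in $\BB$, and suppose that no pair of distinct points of $\supp\mu$ lies in $\Sigma$. Let $T_n:\supp\mu\to\BB$ be Borel maps converging pointwise to the identity, and let $\mu_n$ be the image of $\mu$ under $T_n$. We claim that
\begin{equation}\label{eq:equi}
 \sup_{t\ge0}\W_1(S_t\mu_n,S_t\mu)\to0\qquad(n\to\infty).
\end{equation}

Fix $N$ and draw $w_1,\dots,w_N$ independently from $\mu$. Run SGD from $(w_i)$ and from $(T_nw_i)$, with empirical measures $\mu^N_t$ and $\mu^{N,n}_t$. Given the sample, let $P\in\cO_k$ list its distinct values and $m$ their frequencies. The two runs are the chain $\K_m$ started at $P$ and at $T_nP$, and $T_nP\to P$. By Lemma~\ref{lem:feller}, the total variation distance between their laws tends to zero at step $kD$, and hence uniformly over all later steps. At the finitely many earlier steps, the states depend continuously on the starting point. The functions $f_t=\W_1(\cdot,S_t\mu)$ are $1$-Lipschitz and uniformly bounded on $\cP(\BB)$. Dominated convergence over the sample therefore gives
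\[
 \sup_{t\ge0}\big|\E f_t(\mu^{N,n}_t)-\E f_t(\mu^N_t)\big|\to0\qquad(n\to\infty).
\]
Now $\E f_t(\mu^N_t)\le\eps_N$ and $\W_1(S_t\mu_n,S_t\mu)\le\eps_N+\E f_t(\mu^{N,n}_t)$. So the upper limit in~\eqref{eq:equi} is at most $2\eps_N$. Letting $N\to\infty$ proves the claim.

Property (H1) is contained in (iii), and (H2) is~\eqref{eq:equi} for $\mu=\mu_{m,P}$. So Lemma~\ref{lem:collapse} applies. Let $\mu$ be any stationary measure. Its support consists of critical points of $V_\mu$, so by (B2) it satisfies the hypothesis of the claim. Take for $T_n$ a nearest-point map onto a finite $1/n$-net of $\supp\mu$. The atoms of $\mu_n$ form an element of some $\cO_k$, so $S_t\mu_n\to\delta_p$. Since $S_t\mu=\mu$, \eqref{eq:equi} gives $\mu=\delta_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Suppose that the conclusion fails. Then for every finitely supported $\mu_0$ and every $\eps>0$ there is $c>0$ such that
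\begin{equation}\label{eq:exp}
 \sup_{t\ge0}\P(\Delta^N_t>\eps)\le e^{-cN}\qquad\text{for all large }N.
\end{equation}
This gives (H1). To prove (H2), take $\mu_0=\mu_{m,P}$ with $P\in\cO_k$, and fix $\eps$. For small $a\in\R^{kD}$ and $h\in(0,1]$, draw the first $\lfloor Nh\rfloor$ data points from the probability measure
\[
 \big(1+(y-\E_\pi[y\mid x])\,a\cdot G(P,x)\big)\,\pi(dx,dy),
\]
and the later ones from $\pi$. On $[0,h]$ the drift at $P'$ becomes $b_m(P')+\Gamma(P')a$, where now
\[
 \Gamma(P')=\alpha\E_\pi[\Var(y\mid x)\,G(P',x)G(P,x)^\top].
\]
Since $\pi$ has a density, $\Var(y\mid x)>0$ almost surely, and $\Gamma(P)\succ0$. The position at time $h$ has derivative $h\Gamma(P)+O(h^2)$ in $a$ at $a=0$. Fix $h$ so that this matrix is invertible. By the inverse function theorem, for each $P'$ near $P$ there is $a$ such that the modified flow started at $P$ reaches $P'(h)$ at time $h$. Moreover $a\to0$ as $P'\to P$.

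The likelihood ratio of the modified data sequence is at most $e^{C|a|N}$. If $C|a|<c$, then by~\eqref{eq:exp} the event $\{\W_1(\mu^N_t,S_t\mu_{m,P})>\eps\}$ still has vanishing probability under the modified law. Under that law, $\mu^N_t\to S_t\mu_{m,P'}$ in probability for each fixed $t\ge h$. Hence $\W_1(S_t\mu_{m,P'},S_t\mu_{m,P})\le\eps$ for all $t\ge h$. Continuous dependence handles $t\le h$, and (H2) follows.

By Lemma~\ref{lem:collapse}, a Dirac mass $\delta_p$ minimizes $F$. By (B2), the atoms of a finitely supported stationary measure form an element of some $\cO_k$, so that measure equals $\delta_p$. This contradicts both alternatives in the hypothesis. For the last assertion, note that either bound, used with $\delta=e^{-cN}$ and $c$ small, would imply~\eqref{eq:exp}.
\end{proof}

\section{Application to explicit models}\label{sec:models}

\subsection{Concentration for every ridge coefficient}

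\begin{proposition}
Let $\sigma_*(w,x)=\tanh(w\cdot x)$. Suppose that the labels are bounded and that $x$ takes its values in an orthonormal family. Then \textup{(U)} holds for every $\lambda>0$.
\end{proposition}

\begin{proof}
Complete the family to an orthonormal basis. Let $\pi_j\ge0$ be the probability of the $j$-th vector and $\bar y_j$ the corresponding mean label (zero if $\pi_j=0$). In this basis,
\[
 V_\mu(w)=\alpha\sum_j\Big(\frac\lambda2w_j^2-c_j\tanh w_j\Big),\qquad c_j=\pi_j\Big(\bar y_j-\int\tanh w_j\,d\mu\Big).
\]
The critical point equations $\lambda w_j\cosh^2w_j=c_j$ have exactly one solution. It satisfies $c_jw_j\ge0$, so the Hessian there is at least $\alpha\lambda\,\mathrm{Id}$. A stationary measure is thus a Dirac mass at a point with $\lambda w_j\cosh^2w_j+\pi_j\tanh w_j=\pi_j\bar y_j$ for all $j$. The left-hand side is strictly increasing, so this point is unique.
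\end{proof}

\subsection{Identifiability of standard units}

\begin{proposition}\label{prop:free}
Assumption \textup{(B2)} holds for $\sigma_*((w,b),x)=\tanh(w\cdot x+b)$ with $d\ge1$, for the same unit with the logistic function, and for $\sigma_*(w,x)=e^{-|x-w|^2}$ with $d\ge2$.
\end{proposition}

\begin{proof}
For $\tanh$, write $p=(w,b)$ and take $\Sigma=\{p=p'\}\cup\{p=-p'\}\cup\{w=w'=0\}$. The codimensions are $d+1$, $d+1$ and $2d$. Since $\nabla V_\mu(p)-\nabla V_\mu(-p)=2\alpha\lambda p$, distinct critical points are never opposite. A critical point with $w=0$ satisfies $\lambda b\cosh^2b=\E_\pi[r_\mu]$, which determines $b$. This proves the second property in (B2).

For the first, suppose that no pair $(p_i,p_j)$ with $i\ne j$ lies in $\Sigma$, and that
\[
 \sum_i(v_i\cdot x+c_i)\sech^2(w_i\cdot x+b_i)\equiv0,
\]
where the sum is nonempty and each $(v_i,c_i)\ne0$. Restrict to a line $x=se$, and put $a_i=w_i\cdot e$. For generic $e$, the affine factors remain nonzero, $(a_i,b_i)\ne\pm(a_j,b_j)$ for $i\ne j$, and at most one $a_i$ vanishes. By evenness we may assume $a_i\ge0$. If all $a_i$ vanish, the sum has one term, which is absurd. Otherwise choose $i$ with $a_i$ maximal and continue the identity to complex $s$. The point $s=(-b_i+\mathrm i\pi/2)/a_i$ is a pole of the $i$-th term, since a nonzero real affine function has no nonreal zero. It is a pole of no other term: those with $a_j<a_i$ have no pole this close to the real axis, and those with $a_j=a_i$ have $b_j\ne b_i$. This is a contradiction.

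The logistic function has derivative $\frac14\sech^2(\cdot/2)$, so the same proof applies. For Gaussian units, take $\Sigma$ to be the diagonal. Freeness follows because the functions $e^{2w_i\cdot x}$ with distinct $w_i$ are linearly independent over the polynomials.
\end{proof}

\subsection{The exact ridge threshold}

By Proposition~\ref{prop:criteria} and Theorem~\ref{thm:iff}, uniform-in-time convergence holds for every model satisfying (A1) when $\lambda\ge(A+B)L$. This value cannot be lowered, even for a fixed initial density.

\begin{proposition}\label{prop:threshold}
Let $A,B,M,L>0$ and $0<\lambda<(A+B)L$. There is a smooth model satisfying \textup{(A1)}, with $D=1$ and $\mu_0$ uniform on $[1/2,1]$, such that for all large $N$,
\[
 \P\big(\Delta^N_t\ge c\text{ for all }t\ge e^{CN}\big)\ge1-e^{-N}.
\]
\end{proposition}

\begin{proof}
Choose $h_0\in(0,L)$ with $(B-A)h_0<\lambda<(A+B)h_0$. Let $\chi:\R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For small $\eps>0$, put $w_j=e^{-j/\eps}$. Let $h(w)=h_0\chi(2+\eps\log w)$ for $w>0$ and $h(w)=0$ otherwise. Thus $h$ is supported in $[w_3,w_1]\subset(0,1/2)$, and $h(w_2)=h_0$. Define
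\[
 \sigma_*(w,x)=-B+\int_0^wsh(s)\,ds .
\]
Then $0\le\sigma_*+B\le h_0w_1^2$, $0\le\sigma_*'\le h_0w_1$ and $|\sigma_*''|\le h_0(1+\eps\|\chi'\|_\infty)$. Take $x=0$, and let $y=A$ with probability $1-\eps$ and $y=-A$ otherwise. For small $\eps$, (A1) holds.

The mean-field velocity is $\alpha w(\E_\pi[r_{\bar\mu_t}]h(w)-\lambda)$, and $\E_\pi[r_{\bar\mu_t}]\ge A+B-2A\eps-h_0w_1^2$. For small $\eps$ the velocity at $w_2$ is always positive, so $\bar\mu_t$ is carried by $[w_2,\infty)$ for all $t$.

An SGD step multiplies $\theta^i$ by $1-\gamma(\lambda-(y-\hat y_\theta)h(\theta^i))$. For large $N$ this factor lies in $[0,2]$, and it equals $1-\gamma\lambda$ outside $(w_3,w_1)$. So $[0,1]$ and $[0,w_3]$ are invariant. When $y=-A$, the factor is at most $1-c/N$. Hence there is an integer $n$, independent of $N$, such that $nN$ consecutive labels $-A$ bring all neurons into $[0,w_3]$ forever. From then on $\Delta^N_t\ge w_2-w_3$. The probability that no such run occurs before time $e^{CN}$ is at most $\exp(-\eps^{nN}\lfloor e^{CN}/n\rfloor)$, which is below $e^{-N}$ for large $C$.
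\end{proof}

\end{document}
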